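\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,tikz}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\preal}{\mathbb{R}_+}
\newcommand{\supp}{\vec{s}}
\newcommand{\capa}{\vec{c}}
\newcommand{\flow}{\vec{f}}
\newcommand{\Cut}{\mathit{Cut}}

\begin{document}

\title{A Two-Hub Proof that Target Location for\\ Multi-commodity Flow is NP-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the target location problem for multi-commodity flow (LoMuF for short), the sources of several commodities are given, and one target per commodity is to be chosen so as to maximize the concurrent flow. Liu, Pan and Wang proved that its decision version is NP-complete on undirected networks. We give a simpler proof. The network is the complete bipartite graph $K_{2,N}$, every commodity has three unit sources, and correctness follows from a single triangle inequality. Combined with Petrank's gap theorem for 3-dimensional matching, the same reduction shows that LoMuF has no PTAS unless P=NP, which answers a question of Liu, Pan and Wang. We also give short analyses of their two algorithms for undirected networks, the exact one for trees and the approximate one for general graphs.
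\end{abstract}

\section{Introduction}
An analysis task whose input is scattered over several datacenters usually has to gather that input at one site before it can start. When many tasks do so at the same time, they compete for the bandwidth of the links. The operator has little control over where the data resides, but is free to decide where each task runs.

Liu, Pan and Wang \cite{LPW} modeled this decision as the target location problem for multi-commodity flow, LoMuF. Once the targets are fixed, what remains is a linear program. Their main hardness result \cite[Theorem 4]{LPW} says that the freedom to choose the targets makes feasibility NP-complete, even though the network is undirected and the flows may be fractional.

Their proof starts from 3-dimensional matching and builds the instance into the network. The triples and the elements are vertices, six terminals are added, and a second family of commodities uses up the capacity that the first family leaves free. We store the instance in the commodities instead. Each triple becomes a commodity whose sources are its three elements. The network then only has to offer every commodity a choice between two targets, meaning ``in the matching'' and ``not in the matching'', and two hub vertices are enough for that.

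\subsection{Results and Discussion}
All networks in this paper are undirected. The first item below is our main purpose, and its proof is independent of the other two.
\begin{enumerate}
\item We reprove that the decision version of LoMuF is NP-complete (Theorem \ref{thm:main}).

The proof has one kind of commodity and no case analysis over the network, and it needs neither a cut lemma nor flow decomposition. Its only outside ingredients are the NP-completeness of 3-dimensional matching and, for membership in NP, linear programming. As in \cite{LPW}, the hardness is strong and holds with three unit sources per commodity. In addition, our networks are planar, have treewidth two, and become stars when one vertex is deleted.

\item We give short proofs that the tree algorithm of \cite{LPW} is exact, and that their general algorithm is $\max\{\theta-1,1\}$-approximate when each commodity has at most $\theta$ sources (Theorems \ref{thm:tree} and \ref{thm:approx}).

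These are Theorems 5 and 7 of \cite{LPW}. Comparing the supplies on the two sides of a cut replaces an induction in the first proof and an explicit rerouting in the second. The two results show that, unless P=NP, neither the treewidth nor the number of sources in item 1 can be lowered.

\item We show that, unless P=NP, LoMuF has no PTAS, even on the graphs $K_{2,N}$ with three unit sources per commodity (Theorem \ref{thm:gap}).

The existence of a PTAS is among the open questions in the conclusion of \cite{LPW}. We use the reduction of item 1 unchanged, together with a gap theorem of Petrank \cite{Petrank}.
\end{enumerate}

\subsection{Related Work}
The closest work is \cite{LPW}, which contains the only earlier proof of the NP-completeness theorem that we know. We keep three of its ideas: reducing from 3-dimensional matching, giving an element that lies in $d$ triples two edges of capacities $1$ and $d-1$, and leaving no spare capacity. What is new is that triples are commodities rather than vertices, which removes most of the network and most of the analysis. The directed problem and the other variants in \cite{LPW} are not revisited here.

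Our two hubs behave like two bins with one coordinate per element. Encoding a combinatorial problem by $0/1$ vectors to be packed in such bins is a familiar device; see Chekuri and Khanna \cite{CK}. The point to be checked in our setting is that fractional rerouting cannot defeat the encoding. For the related simultaneous source location problem, Andreev et al.\ \cite{Andreev} found a similar boundary: it is solvable on trees and NP-hard on graphs of bounded treewidth.

Weighted medians of trees are classical in facility location \cite{Goldman}. In a data management model, Maggs et al.\ \cite{Maggs} used them to minimize the load on all edges of a tree at once, and our proof of Theorem \ref{thm:tree} rests on the same idea.

\section{Preliminaries and Problem Statement}
We use the model of \cite{LPW}, except that supplies are written as non-negative rather than non-positive numbers.

\subsection{Preliminaries}
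For a statement $P$, let $[P]$ be $1$ if $P$ holds and $0$ otherwise. For a vector $\vec{x}$ and a set $S$ of indices, let $\vec{x}(S)=\sum_{u\in S}\vec{x}(u)$.

A network is an undirected graph $G=(V,E,\capa)$ with capacities $\capa\in\preal^E$. Each edge is given an arbitrary reference orientation. A flow is a vector $\flow\in\real^E$, where a negative entry means transport against the orientation. A family of flows $\flow_1,\dots,\flow_k$ is \emph{valid} if the congestion $\sum_i|\flow_i(e)|$ of every edge $e$ is at most $\capa(e)$.

A commodity is given by a \emph{supply vector} $\supp\in\preal^V$, which we may assume to be non-zero. Its sources are the vertices of positive supply. A flow \emph{routes $\supp$ to} a target $v$ if it obeys the conservation law
\begin{equation}\label{eq:cons}
\text{net outflow at }u\;=\;\supp(u)-\supp(V)\,[u=v]\qquad\text{for every }u\in V.
\end{equation}

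For $S\subseteq V$, let $\Cut(S)$ be the set of edges with exactly one end in $S$. The following standard lemma (see Gale \cite{Gale}) is not needed for the main theorem and is first used in Section \ref{sec:tree}.

\begin{lemma}\label{le:cut}
Let $\supp$ be a supply vector and $v\in V$.
\begin{enumerate}
\item[(a)] If $\flow$ routes $\supp$ to $v$, then $\sum_{e\in\Cut(S)}|\flow(e)|\ge\supp(S)$ for every $S\subseteq V\setminus\{v\}$.
\item[(b)] If $\vec{b}\in\preal^E$ satisfies $\vec{b}(\Cut(S))\ge\supp(S)$ for every $S\subseteq V\setminus\{v\}$, then some flow $\flow$ with $|\flow(e)|\le\vec{b}(e)$ for all $e$ routes $\supp$ to $v$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), sum \eqref{eq:cons} over $u\in S$; the edges inside $S$ cancel. For (b), use $\vec{b}$ as capacities and add a new vertex with an arc of capacity $\supp(u)$ to each $u\ne v$. By hypothesis the new arcs form a minimum cut between the new vertex and $v$. By the max-flow min-cut theorem, some flow saturates all of them.
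\end{proof}

\subsection{Target Location Problem}
An instance of LoMuF consists of a network $G$ and supply vectors $\supp_1,\dots,\supp_k$, with rational data. The \emph{value} of targets $v_1,\dots,v_k\in V$ is the supremum of all $\lambda\ge0$ for which a valid family of flows routes $\lambda\supp_i$ to $v_i$ for every $i$. The goal is to find targets of maximum value, and this maximum is denoted by $\lambda(G;\supp_1,\dots,\supp_k)$.

The value of given targets is the optimum of a linear program: maximize $\lambda$ subject to conservation, $-\vec{g}_i\le\flow_i\le\vec{g}_i$ and $\sum_i\vec{g}_i\le\capa$. It is therefore attained when finite, and it can be computed in polynomial time \cite{Khachiyan}. Since flows can be scaled down, every smaller $\lambda\ge0$ is attained too.

\section{Hardness and Algorithms of LoMuF}
We first prove the main theorem, and then turn to the two algorithms that mark its limits.

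\subsection{Hardness Result}
An instance of 3-dimensional matching (3-DM) consists of disjoint sets $X,Y,Z$ of size $n$ and a set $W$ of triples $\{x,y,z\}$ with $x\in X$, $y\in Y$, $z\in Z$. Put $U=X\cup Y\cup Z$. A matching is a set of pairwise disjoint triples of $W$, and it is perfect if it covers $U$. Deciding whether a perfect matching exists is NP-complete \cite{GJ}. Let $d(u)$ be the number of triples containing $u\in U$. We assume $d(u)\ge1$ for all $u$, since otherwise the answer is no.

\begin{theorem}\label{thm:main}
The problem of deciding whether a LoMuF instance has $\lambda(G;\supp_1,\dots,\supp_k)\ge1$ is NP-complete. It remains so when $G$ is a complete bipartite graph $K_{2,N}$, the capacities are integers at most $k$, and every commodity has three sources of supply $1$.
\end{theorem}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[v/.style={circle,draw,fill=white,inner sep=1pt,minimum size=6mm}]
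\node[v] (t) at (0,1.5) {$t$};
\node[v] (tt) at (0,-1.5) {$t'$};
\node[v] (a) at (-3,0) {};
\node[v] (b) at (-1.5,0) {};
\node[v] (c) at (0,0) {};
\node at (1.5,0) {$\cdots$};
\node[v] (u) at (3,0) {$u$};
\node at (-4,0) {$U$};
\draw (t)--(a)--(tt) (t)--(b)--(tt) (t)--(c)--(tt);
\draw (t)--node[above right]{$1$}(u);
\draw (tt)--node[below right]{$d(u)-1$}(u);
\end{tikzpicture}
\caption{The two-hub network. Each triple supplies one unit at each of its elements.}\label{fig:hubs}
\end{figure}

\begin{proof}
The targets are a certificate that can be checked by linear programming, so the problem is in NP.

Given a 3-DM instance, let $G$ have vertex set $U\cup\{t,t'\}$, as in Figure \ref{fig:hubs}. Join each $u\in U$ to the \emph{hubs} $t$ and $t'$ by edges oriented toward the hubs, with
\[
\capa(ut)=1,\qquad \capa(ut')=d(u)-1 .
\]
For each triple $w\in W$, create a commodity with supply vector $\supp_w(u)=[u\in w]$.

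\textbf{Part 1}: from a perfect matching to targets of value at least $1$.

Give the triples of the matching the target $t$, and all others the target $t'$. Send every unit along the edge from its source to its target. Then $ut$ carries $1$ unit and $ut'$ carries $d(u)-1$ units, as the capacities allow.

\textbf{Part 2}: from targets of value at least $1$ to a perfect matching.

Let $(\flow_w)_{w\in W}$ be a valid family in which $\flow_w$ routes $\supp_w$ to $v_w$. For $u\in U$ and $w\in W$, conservation says that $\flow_w(ut)+\flow_w(ut')=[u\in w]-3[v_w=u]$. Hence
\begin{equation}\label{eq:key}
|\flow_w(ut)|+|\flow_w(ut')|\;\ge\;|\flow_w(ut)+\flow_w(ut')|\;\ge\;[u\in w]+[v_w=u].
\end{equation}
Fix $u$ and sum over $w$. The left sides add up to at most $\capa(ut)+\capa(ut')=d(u)$, while the terms $[u\in w]$ alone add up to $d(u)$. So $u$ is not a target, both of its edges are saturated, and \eqref{eq:key} holds with equality. Equality in the triangle inequality, for two numbers whose sum $[u\in w]$ is non-negative, gives $\flow_w(ut)\ge0$ and $\flow_w(ut')\ge0$.

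Thus every target is a hub, and no flow leaves a hub. By conservation, $\flow_w$ then vanishes on all edges at the hub other than $v_w$, and so
\[
\flow_w(ut)=[u\in w]\,[v_w=t].
\]
Since $ut$ is saturated and has capacity $1$, each $u\in U$ lies in exactly one triple with target $t$. These triples form a perfect matching.
\end{proof}

\begin{remark}
If large numbers are allowed, five vertices suffice. Given a Partition instance \cite{GJ} of positive integers $a_1,\dots,a_k$ with sum $2A$, take $|U|=3$, give all six edges capacity $A$, and let commodity $i$ supply $a_i$ at each vertex of $U$. A partition yields a direct routing as in Part 1. Conversely, the right side of \eqref{eq:key} becomes $a_i+a_i[v_i=u]$, and Part 2 shows that the numbers with target $t$ sum to $A$.
\end{remark}

\subsection{LoMuF on Trees}\label{sec:tree}
Deleting a hub turns the hard network into a tree, where the problem is easy. Call a vertex $m$ of a tree $G$ a \emph{median} of $\supp$ if every component of $G-m$ holds supply at most $\supp(V)/2$.

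Algorithm 1 of \cite{LPW} roots the tree and treats each commodity separately. It starts at the lowest common ancestor of the sources, and moves to a child as long as that child's subtree holds more than half of the supply. It stops at a median. Indeed, no child subtree of the final vertex holds more than half, and the part outside the current subtree holds less than half throughout the walk.

\begin{theorem}[{\cite[Theorem 5]{LPW}}]\label{thm:tree}
On a tree, choosing a median of each supply vector as its target is optimal.
\end{theorem}
\begin{proof}
Let $m$ be a median of $\supp$, let $e$ be an edge, and let $S$ be the side of $e$ not containing $m$. Then $\supp(S)\le\supp(V\setminus S)$. Routing $\lambda\supp$ to $m$ along the paths of the tree puts $\lambda\supp(S)$ on $e$. By Lemma \ref{le:cut}(a), routing it to any target puts at least $\lambda\min\{\supp(S),\supp(V\setminus S)\}=\lambda\supp(S)$ on $e$. So moving all targets to medians increases the congestion of no edge.
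\end{proof}

\subsection{Approximation Algorithm on General Graphs}
Algorithm 2 of \cite{LPW} locates the target of commodity $i$ at a source $m_i$ of largest supply. Let $\eta=\max_i\supp_i(V)/\supp_i(m_i)$. If every commodity has at most $\theta$ sources, then $\eta\le\theta$.

\begin{theorem}[{\cite[Theorem 7 and Remark 2]{LPW}}]\label{thm:approx}
The targets $m_1,\dots,m_k$ have value at least $\lambda(G;\supp_1,\dots,\supp_k)/\rho$, where $\rho=\max\{\eta-1,1\}$. In particular, they are optimal if every commodity has at most two sources.
\end{theorem}
\begin{proof}
Take any valid family in which $\flow_i$ routes $\lambda\supp_i$ to some target. For $S\subseteq V\setminus\{m_i\}$ we have
\[
\supp_i(S)\le\supp_i(V)-\supp_i(m_i)\le\rho\,\supp_i(m_i)\le\rho\,\supp_i(V\setminus S).
\]
Lemma \ref{le:cut}(a), applied to the side that does not contain the target, therefore gives
\[
\sum_{e\in\Cut(S)}|\flow_i(e)|\ge\lambda\min\{\supp_i(S),\supp_i(V\setminus S)\}\ge\frac{\lambda}{\rho}\,\supp_i(S).
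\]
By Lemma \ref{le:cut}(b), $(\lambda/\rho)\supp_i$ can be routed to $m_i$ using at most $|\flow_i(e)|$ on each edge $e$. The resulting family is again valid.
\end{proof}

\section{Hardness of Approximating LoMuF}
On the instances of Theorem \ref{thm:main}, Theorem \ref{thm:approx} gives ratio $2$. We now show that, unless P=NP, the ratio cannot be brought arbitrarily close to $1$. We use the following gap version of 3-DM.

\begin{lemma}[Petrank \cite{Petrank}]\label{le:petrank}
There are constants $B$ and $\epsilon>0$ such that, among 3-DM instances with $d(u)\le B$ for all $u$, it is NP-hard to distinguish those with a perfect matching from those in which every matching has at most $(1-\epsilon)n$ triples.
\end{lemma}

\begin{theorem}\label{thm:gap}
There is a constant $\delta>0$ such that, unless P=NP, LoMuF has no polynomial-time $(1+\delta)$-approximation algorithm, even on the graphs $K_{2,N}$ with three unit sources per commodity.
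\end{theorem}
\begin{proof}
Fix a rational $\delta$ with $0<\delta<\epsilon/(12B)$, and apply the reduction of Theorem \ref{thm:main} to an instance from Lemma \ref{le:petrank}. If there is a perfect matching, a $(1+\delta)$-approximation algorithm finds targets of value at least $1/(1+\delta)$. Since values can be computed in polynomial time, it suffices to show that such targets imply a matching with more than $(1-\epsilon)n$ triples.

Let $(v_w)$ be such targets. After scaling, there are flows $\flow_w$ routing $\supp_w$ to $v_w$ with congestion at most $(1+\delta)\capa(e)$ on every edge $e$. The total capacity is $\sum_u d(u)\le3Bn$. So on any set of edges, the total congestion exceeds the total capacity by at most $\Delta=3Bn\delta$.

\textbf{Step 1}: few targets lie in $U$.

Let $R=\{w:v_w\in U\}$. Inequality \eqref{eq:key} uses only conservation. Summing it over all $u$ and $w$ shows that the total congestion is at least $\sum_u d(u)+|R|$. Hence $|R|\le\Delta$.

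\textbf{Step 2}: the triples with target $t$ cover most elements exactly once.

Let $M=\{w:v_w=t\}$. Let $x(u)$ and $r(u)$ count the triples containing $u$ in $M$ and in $R$, respectively. Put $U_0=\{u\in U:x(u)=0\}$ and consider $\Cut(U_0\cup\{t\})$. It contains exactly one edge at each $u\in U$.
\begin{itemize}
\item If $u\notin U_0$, this edge is $ut$, of capacity $1$. The cut separates $u$ from $t$, which is the target of $x(u)$ units supplied at $u$.
\item If $u\in U_0$, this edge is $ut'$, of capacity $d(u)-1$. The cut separates $u$ from $t'$, which is the target of $d(u)-r(u)$ units supplied at $u$.
\end{itemize}
By Lemma \ref{le:cut}(a), all of these units count toward the congestion of the cut. Subtracting its capacity, we get
\[
\Delta\;\ge\sum_{u\in U\setminus U_0}(x(u)-1)+\sum_{u\in U_0}(1-r(u))\;\ge\;\sum_{u\in U}|x(u)-1|-3|R|.
\]
By Step 1, $\sum_{u\in U}|x(u)-1|\le4\Delta$.

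\textbf{Step 3}: $M$ contains a large matching.

Since $M$ covers $U\setminus U_0$, we have $|M|\ge n-|U_0|/3$. For each $u\in U\setminus U_0$ in turn, delete triples from $M$ until at most one of them contains $u$. This takes at most $x(u)-1$ deletions. What remains is a matching of size at least
\[
n-\sum_{u\in U}|x(u)-1|\;\ge\;(1-12B\delta)n\;>\;(1-\epsilon)n.\qedhere
\]
\end{proof}

\section{Conclusion}
The hardness of LoMuF needs very little from the network. When the edges at every source have just enough capacity for its supply, fractional flows have no room for detours, and choosing between two hubs amounts to choosing a perfect matching. With slightly more capacity, the choice still determines a nearly perfect matching.

Two questions are left open by this paper.
\begin{enumerate}
\item For three sources per commodity, the best polynomial-time approximation ratio lies between the constant $1+\delta$ of Theorem \ref{thm:gap} and $2$, assuming P$\ne$NP. What is its exact value?
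\item The guarantee of Theorem \ref{thm:approx} can grow with the number of sources. Is a constant ratio achievable on general undirected networks when that number is unbounded?
\end{enumerate}

\end{document}
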